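\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\that}{\widehat{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}

\title{\textsf{Quasi-maximum likelihood estimation of periodic GARCH processes\\ with no restriction on the period}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic theory of the quasi-maximum likelihood estimator (QMLE) of a periodic GARCH$(p,q)$ model keeps the period $S$ fixed while the number $N$ of observed cycles grows. We prove that the QMLE of each seasonal coefficient is consistent and $\sqrt N$-asymptotically normal \emph{uniformly over all} $S\geq1$. No relation between $S$ and $N$ and no smoothness across seasons is assumed. A fourth moment of the innovation and a fractional moment of the process suffice. The result holds even when $S$ is so large that no estimator is consistent for all seasons at once. For sub-Gaussian innovations and $\log S\leq N^{1/100}$, the QMLE also attains the minimax rate $\sqrt{\log (2S)/N}$ in the maximum norm and yields simultaneous confidence intervals. The proofs use a necessary and sufficient identifiability condition, which replaces coprimeness of the seasonal polynomials.

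\medskip
\textit{Proposed running head}: Periodic GARCH with an arbitrary period
\end{abstract}

\section{Introduction}

In the periodic GARCH (P-GARCH) model of Bollerslev and Ghysels (1996), each of $S$ seasons has its own volatility equation. For intraday data the period is long. A year of five-minute currency returns has $S=288$ and about $N=250$ cycles, so that even the first-order model has $864$ parameters. An approximation in which $S$ stays fixed and $N\to\infty$ does not address such a sample.

Aknouche and Bibi (2007, 2009) studied the strong consistency and asymptotic normality of the QMLE for this model without moment conditions on the observations. They built on the work of Berkes et al.\ (2003) and Francq and Zako\"{\i}an (2004) for $S=1$. Later papers treat unstable periodic ARCH models (Aknouche and Al-Eid, 2012), asymmetric and semi-strong models (Bibi and Ghezal, 2017), and general periodic volatilities with non-Gaussian quasi-likelihoods (Aknouche et al., 2018). To our knowledge, all these limit theorems concern a parameter of fixed dimension. Long periods are usually handled by expanding the coefficients in a few Fourier, spline or wavelet functions (e.g.\ Ziel, 2016). The general theory of estimation in growing dimension requires the dimension to be small relative to the sample size (Portnoy, 1988; He and Shao, 2000), or else sparsity and a penalty (Loh and Wainwright, 2015).

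Our purpose is to show that the ordinary QMLE needs no condition on $S$ at all. There are two obstacles. When $p\geq1$ the criterion is nonconvex and couples all the seasons, and its terms may have infinite mean away from the true parameter. Moreover, when $\log S$ is of order $N$ or more, the estimator cannot be consistent in all seasons simultaneously (Theorem 3.4), so the usual Taylor expansion is unavailable. We prove instead that errors in distant seasons do not propagate. To do so we replace the estimate by the true value on an arc of seasons and compare the two values of the criterion. This bounds the error inside the arc by the error near its ends. The device is modelled on the Caccioppoli inequality and the hole-filling argument of elliptic regularity theory (Widman, 1971). Related locality results in deterministic optimization, under convexity or local second-order conditions, are due to Rebeschini and Tatikonda (2019) and Shin et al.\ (2022).

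Section 2 describes the memory, identifiability and information matrix of the model, with constants free of $S$. Section 3 states the results on the QMLE. All proofs are in the appendix.

Seasons are integers modulo $S$, represented by $1,\dots,S$. Their cyclic distance is $\dist(u,v)$, and $B_v(k)=\{u:\dist(u,v)\leq k\}$. For an array, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the sum of the absolute entries. The spectral norm is $\|\cdot\|$, a prime denotes transposition, and $\Phi$ is the standard normal distribution function.

\section{Structure of the P-GARCH process, uniformly in the period}

Fix $p\geq0$ and $q\geq1$, and put $d=1+p+q$. Let $(\eta_t)$ be i.i.d.\ with $E\eta_t=0$ and $E\eta_t^2=1$, and let $\mathcal F_t=\sigma(\eta_k,k\leq t)$. The model is
\begin{equation}
y_t=\sqrt{h_t}\,\eta_t,\qquad h_t=\omega^0_t+\sum_{i=1}^q\alpha^0_{t,i}y_{t-i}^2+\sum_{j=1}^p\beta^0_{t,j}h_{t-j}=\theta_t^{0\prime}z_t,\qquad t\in\mathbb Z, \tag{2.1}
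\end{equation}
where $z_t=(1,y_{t-1}^2,\dots,y_{t-q}^2,h_{t-1},\dots,h_{t-p})'$. A parameter $\theta\in\Theta\subset\mathbb R^{dS}$ consists of $S$ blocks $\theta_v=(\omega_v,\alpha_{v,1},\dots,\alpha_{v,q},\beta_{v,1},\dots,\beta_{v,p})'$, extended periodically to $\mathbb Z$. Other vectors and matrices of dimension $dS$ are cut into blocks in the same way. Let $\bb_t(\theta)$ be the companion matrix with first row $(\beta_{t,1},\dots,\beta_{t,p})$.

Fix $K\geq1$ and $\delta,\rho\in(0,1)$, and consider the following assumptions.

\stmt{A1:} All coordinates of $\theta^0$ lie in $[1/K,K]$. The process is a strictly periodically stationary solution of (2.1), $h_t$ is $\mathcal F_{t-1}$-measurable, and $Eh_t^\delta\leq K$ for all $t$.

\stmt{A2:} For every $v$, the eigenvalues of $G_v=E(z_vz_v'/|z_v|^2)$ are at least $1/K$.

\stmt{A3:} $\Theta=\Theta_1\times\dots\times\Theta_S$, where $\Theta_v\subset[1/K,K]\times[0,K]^{p+q}$ is compact and contains the ball of radius $1/K$ around $\theta_v^0$. Moreover $\|\bb_t(\theta)\cdots\bb_{t-k+1}(\theta)\|\leq K\rho^k$ for all $\theta\in\Theta$, all $t$ and all $k\geq1$.

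\medskip
Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $p,q,K,\delta,\rho$ and the law of $\eta_t$, and \emph{never on $S$}.

For a single model, the moment bound in A1 holds for some $\delta$ and $K$ whenever the top Lyapunov exponent is negative (Aknouche and Bibi, 2007, Theorem 2.3). Likewise, the last bound in A3 holds for some $K$ and $\rho$ whenever $\bb_S\cdots\bb_1$ has spectral radius below one on $\Theta$. We ask that the constants be common to the models considered. No uniform mixing assumption is needed, because A1 already provides one.

\stmt{Theorem 2.1} \textit{Under A1, $h_t=\sum_{k\geq0}\phi_{t,k}\,\omega^0_{t-k}$, where $\phi_{t,k}\geq0$ is a polynomial in $\eta^2_{t-1},\dots,\eta^2_{t-k}$ and the coefficients $\alpha^0,\beta^0$, and $E\phi_{t,k}^\delta\leq Ce^{-ck}$.}

\medskip
Let $b_{t,k}(\theta)$ be the upper left entry of $\bb_t\cdots\bb_{t-k+1}$. We set $b_{t,0}=1$, and $b_{t,k}=0$ for $k\geq1$ if $p=0$. The volatility attached to $\theta\in\Theta$ is
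\begin{equation}
h_t(\theta)=\sum_{k\geq0}T_{t,k}(\theta),\qquad T_{t,k}(\theta)=b_{t,k}(\theta)\Big(\omega_{t-k}+\sum_{i=1}^q\alpha_{t-k,i}y_{t-k-i}^2\Big), \tag{2.2}
\end{equation}
and its derivatives are taken term by term. We have $h_t(\theta^0)=h_t$ and
\begin{equation}
(\theta_t-\theta_t^0)'z_t=h_t(\theta)-h_t-\sum_{j=1}^p\beta_{t,j}\{h_{t-j}(\theta)-h_{t-j}\}. \tag{2.3}
\end{equation}
The next theorem shows that A2 is the uniform version of identifiability, and that it is automatic for the most common orders.

\stmt{Theorem 2.2} \textit{(i) Assume A1 and A3. If all $G_v$ are nonsingular and $h_t(\theta)=h_t$ a.s.\ for all $t$, then $\theta=\theta^0$. If some $G_v$ is singular, then the process satisfies (2.1) for a whole segment of parameters through $\theta^0$.}

\textit{(ii) Assume A1, that $\eta_t^2$ is nondegenerate, and that $p\leq1$ or $q=1$. Then the eigenvalues of all $G_v$ are at least $c$.}

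\medskip
Assumption A2 of Aknouche and Bibi (2007) asks instead that $\sum_i\alpha^0_{v,i}z^i$ and $1-\sum_j\beta^0_{v,j}z^j$ be coprime in each season. For $S>1$ this does not suffice. Take $S=2$ and $h_t=1+\alpha_ty_{t-1}^2+h_{t-1}/2$ with $\alpha_1=0.1$ and $\alpha_2=0.2$. For every $a\in(0,1/2)$ the same process satisfies
\[
h_t=1+a+\alpha_ty_{t-1}^2+a\alpha_{t-1}y_{t-2}^2+(\tfrac12-a)h_{t-1}+\tfrac a2h_{t-2}.
\]
So this P-GARCH$(2,2)$ model is not identifiable. Yet the second polynomial has the roots $2$ and $-1/a$, while the nonzero root of the first is $-1/(2a)$ or $-2/a$.

Finally, put
\[
D_t=\nabla\log h_t(\theta^0)\in\mathbb R^{dS},\qquad J=\sum_{t=1}^SE(D_tD_t').
\]

\stmt{Theorem 2.3} \textit{Under A1--A3, the eigenvalues of $J$ lie in $[c,C]$, and}
\[
|J_{uv}|+|(J^{-1})_{uv}|\leq Ce^{-c\dist(u,v)}\quad\textit{for all seasons }u,v.
\]

\section{Asymptotic properties of the QMLE for an arbitrary period}

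We observe $y_1,\dots,y_{NS}$. For $t\geq1$, let $\widetilde h_t(\theta)$ be given by the volatility recursion with parameter $\theta$, started from initial values for $y_0^2,\dots,y_{1-q}^2,h_0,\dots,h_{1-p}$. These values are nonnegative, do not depend on $\theta$, and have moments of order $\delta$ at most $K$. They may depend on the data. The QMLE $\that$ is any measurable global minimizer over $\Theta$ of
\[
\widetilde Q(\theta)=\frac1N\sum_{t=1}^{NS}\Big\{\frac{y_t^2}{\widetilde h_t(\theta)}+\log\widetilde h_t(\theta)\Big\}.
\]
Let $\mathcal M$ be the class of all choices of $S\geq1$, $\Theta$, $\theta^0$ and initial values that satisfy A1--A3. The orders, the constants $K,\delta,\rho$ and the law of $\eta_t$ stay fixed. A limit that is uniform over $\mathcal M$ thus holds for every sequence of periods $S=S_N$, however fast it grows. For consistency we assume the following.

\stmt{A4:} $E\{\eta_t^2(\log^+\eta_t^2)^6\}<\infty$.

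\stmt{Theorem 3.1} \textit{Under A4, for every $x>0$,}
\[
\sup_{\mathcal M}\ \max_{1\leq v\leq S}P\big(|\that_v-\theta_v^0|>x\big)\to0\quad\textit{as }N\to\infty .
\]

Asymptotic normality requires only the moment condition used for a fixed period.

\stmt{A5:} $\kappa=E\eta_t^4<\infty$.

\medskip
Note that $\kappa>1$, since otherwise $z_v$ would be nonrandom by Theorem 2.1, contrary to A2. For $w\in\mathbb R^{dS}$ put
\[
s=\frac1N\sum_{t=1}^{NS}(\eta_t^2-1)D_t,\qquad \sigma^2(w)=(\kappa-1)\,w'J^{-1}w.
\]
To estimate $\sigma^2(w)$, let $V$ be the set of seasons within distance $(\log N)^2$ of a nonzero block of $w$, and define
\begin{gather*}
\widehat J=\frac1N\sum_{t=1}^{NS}\nabla\log\widetilde h_t(\that)\,\nabla\log\widetilde h_t(\that)',\qquad
\widehat\kappa=\frac1N\sum_{k=0}^{N-1}\frac{y_{1+kS}^4}{\widetilde h^2_{1+kS}(\that)},\\
\widehat\sigma^2(w)=(\widehat\kappa-1)\,w_V'(\widehat J_{VV})^{-1}w_V .
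\end{gather*}
We set $\widehat\sigma(w)=1$ if the last expression is undefined or not positive. Our main result is the following.

\stmt{Theorem 3.2} \textit{Assume A5 and fix $k\geq1$. Then, as $N\to\infty$,}
\begin{equation}
\sup_{\mathcal M}\ \sup_w\ \sup_{x\in\mathbb R}\Big|P\Big(\frac{\sqrt N\,w'(\that-\theta^0)}{\sigma(w)}\leq x\Big)-\Phi(x)\Big|\to0, \tag{3.1}
\end{equation}
\textit{where $w\neq0$ ranges over the vectors with at most $k$ nonzero blocks. The same holds with $\widehat\sigma(w)$ in place of $\sigma(w)$. Moreover, uniformly over $\mathcal M$ and $v$,}
\begin{equation}
\sqrt N(\that_v-\theta^0_v)=\sqrt N(J^{-1}s)_v+O_P(N^{-1/17}). \tag{3.2}
\end{equation}

Statements about all seasons at once do need a bound on $S$.

\stmt{A6:} $E\exp(a\eta_t^2)<\infty$ for some $a>0$, and $\log S\leq N^{1/100}$.

\stmt{Theorem 3.3} \textit{The following hold along any sequence of models in $\mathcal M$ satisfying A6.}

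\textit{(i) We have}
\[
\max_v|\that_v-\theta_v^0|=O_P\Big(\sqrt{\frac{\log (2S)}{N}}\Big),\qquad
\max_v|\that_v-\theta_v^0-(J^{-1}s)_v|=O_P\Big(\frac{(\log NS)^{17}}N\Big).
\]

\textit{(ii) If $(e_i)$ is the canonical basis of $\mathbb R^{dS}$ and $0<\gamma<1$, then}
\[
\liminf_{N\to\infty}P\Big(|e_i'(\that-\theta^0)|\leq\widehat\sigma(e_i)\sqrt{2\log(2dS/\gamma)/N}\ \textit{ for all }i\Big)\geq1-\gamma .
\]

\textit{(iii) If $S(\log N)^{34}=o(N)$, then $\sqrt N\,w'(\that-\theta^0)/\sigma(w)$ is asymptotically standard normal for every sequence of vectors $w\neq0$.}

\medskip
The first rate in (i) cannot be improved by any estimator.

\stmt{Theorem 3.4} \textit{Let $\eta_t$ be Gaussian and take a model in $\mathcal M$ with $S\geq2$. For every estimator $\check\theta$ there is a parameter $\theta^*\in\Theta$, satisfying A1--A3 with $2K$ in place of $K$, such that}
\[
P_{\theta^*}\Big(\max_v|\check\theta_v-\theta_v^*|\geq c\min\big\{1,\sqrt{(\log S)/N}\big\}\Big)\geq\frac14 .
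\]

\stmt{Remarks}

\noindent 1) If $\log S\geq N$, no estimator is uniformly consistent in the maximum norm, by Theorem 3.4. Theorem 3.2 still gives asymptotically exact confidence intervals for any prescribed season.

\noindent 2) For fixed $S$, (3.1) with $k=S$ says that $\sqrt N(\that-\theta^0)$ has the limit law $\mathcal N(0,(\kappa-1)J^{-1})$. This is Theorem 3.2 of Aknouche and Bibi (2007), with two further corrections to that version. The normalization that goes with this $J$ is $\sqrt N$, not $\sqrt{NS}$. Also, $J$ is not block diagonal when $p\geq1$ and $S\geq2$, because by (A.2) below the entry linking any two intercepts is positive.

\noindent 3) Uniformity in $S$ has a price in Theorem 3.1. Unlike the fixed-period theory, it gives convergence in probability, and it uses a product parameter space, an interior parameter and the logarithmic factor in A4. The numerical exponents in A4, A6, (3.2) and Theorem 3.3 are not claimed to be optimal.

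\medskip
As an illustration, consider the P-GARCH$(1,1)$ model with $\Theta_v=[1/K,K]\times[0,K]\times[0,\rho]$ and $1<\kappa<\infty$. Let $\mathcal K$ be a compact subset of the interior of $\Theta_v$ on which $E\log(\alpha\eta_t^2+\beta)<0$. It may contain points with $\alpha+\beta\geq1$. By compactness, $\sup_{\mathcal K}E(\alpha\eta_t^2+\beta)^\delta<1$ for some $\delta\in(0,1)$, and this bounds $Eh_t^\delta$. Theorem 2.2(ii) gives A2. After enlarging $K$, Theorems 3.1 and 3.2 therefore hold uniformly over all $S\geq1$ and all $\theta^0\in\mathcal K^S$.

\section{Appendix. Proofs}

\subsection{Appendix A. Proofs for Section 2}

\subsubsection{Proof of Theorem 2.1}

Let $r=\max(p,q)$ and $a_{t,j}=\alpha^0_{t,j}\eta_{t-j}^2+\beta^0_{t,j}$, missing coefficients being zero. Define $U_t\in\mathbb R^r$ by $U_{t,i}=\omega^0_{t+i}+\sum_{j=i}^ra_{t+i,j}h_{t+i-j}$. Then $U_{t,1}=h_{t+1}$, $U_{t,i}\leq h_{t+i}$ and
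\[
U_t=M_tU_{t-1}+\omega^0_{t+r}e_r .
\]
Here $M_t$ has first column $(a_{t+i,i})_{i\leq r}$, and $M_te_{i+1}=e_i$. It is random only through $\eta_t$, and $E|M_t|_1\leq C$.

Put $\Pi_{t,k}=M_t\cdots M_{t-k+1}$. Nonnegativity gives $\sum_k\Pi_{t,k}e_r\leq KU_t$ coordinatewise. Since $\Pi_{t,k}e_i=\Pi_{t,k+r-i}e_r$, we get $\sum_k|\Pi_{t,k}|_1\leq rK|U_t|_1$. By concavity,
\[
\frac1n\sum_{k=1}^nE|\Pi_{t,k}|_1^\delta\leq E(rK|U_t|_1/n)^\delta\leq Cn^{-\delta}\leq\frac12
\]
for a suitable constant $n$. So for each $t$ there is a nonrandom $k(t)\in\{1,\dots,n\}$ with $E|\Pi_{t,k(t)}|_1^\delta\leq1/2$. Cut $\Pi_{t,k}$ into at least $\lfloor k/n\rfloor$ factors of this kind and one factor of length less than $n$. The factors are independent, so $E|\Pi_{t,k}|_1^\delta\leq Ce^{-ck}$. Hence $\Pi_{t,k}U_{t-k}\to0$ in probability as $k\to\infty$. Iterating the recursion gives the theorem with $\phi_{t,k}=e_1'\Pi_{t-1,k}e_1$.

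\subsubsection{Proof of Theorem 2.2}

(i) If the volatilities agree, (2.3) gives $G_v(\theta_v-\theta_v^0)=0$ for all $v$. Conversely, if $G_va=0$ with $a\neq0$, then $a'z_t=0$ a.s.\ for all $t\equiv v$. So (2.1) remains true when a small multiple of $a$ is added to $\theta_v^0$.

(ii) Suppose not. After shifting time, there are models satisfying A1 and unit vectors $a^{(n)}$ along which $E(a^{(n)\prime}z_0)^2/|z_0|^2\to0$. Along a subsequence, $a^{(n)}\to a$ and $\theta_t^0$ converges for every $t\in\mathbb Z$. Build all the models from the same innovations. By Theorem 2.1, each $h_t$ converges in probability. The limit is $\mathcal F_{t-1}$-measurable and solves (2.1), with positive but possibly nonperiodic coefficients. It satisfies $a'z_0=0$ a.s.

If $Y_1+Y_2\eta_t^2=0$ a.s.\ and $Y_1,Y_2$ are $\mathcal F_{t-1}$-measurable, then $Y_2=0$ a.s. We apply this fact for $t=-1,-2,\dots$ in turn.

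If $p=0$, it removes the coefficients of $y_{-1}^2,\dots,y_{-q}^2$. If $q=1$, it removes those of $y_{-1}^2,h_{-1},\dots,h_{-p}$. If $p=1$, first iterate (2.1) to write $h_{-1}$ as an affine function of $y_{-2}^2,\dots,y_{-2q}^2,h_{-q-1}$, in which $y_{-q-1}^2$ has a positive coefficient. The steps $t=-1,\dots,-q-1$ then show that $h_{-1}$ has coefficient zero in $a'z_0$, and we conclude as for $p=0$. In each case $a=0$, a contradiction.

\subsubsection{Proof of Theorem 2.3}

Put $\lambda=\sqrt\rho$ and $X_t=1+\sum_{k\geq1}\rho^{k/4}y_{t-k}^2$. Then $EX_t^\delta\leq C$, $X_{t-k}\leq\rho^{-k/4}X_t$ and $\eta_t^2+y_t^2\leq CX_{t+1}$. Differentiate or telescope the matrix product in (2.2), one factor at a time. By A3, for $\theta,\vartheta\in\Theta$,
\begin{equation}
\begin{gathered}
T_{t,k}(\theta)+|\nabla T_{t,k}(\theta)|_1\leq C\lambda^kX_t,\\
|T_{t,k}(\theta)-T_{t,k}(\vartheta)|\leq C\lambda^kX_t\max_{0\leq j\leq k}|\theta_{t-j}-\vartheta_{t-j}|.
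\end{gathered}\tag{A.1}
\end{equation}
Differentiating (2.3) at $\theta^0$ and iterating, we find that block $u$ of $D_t$ is
\begin{equation}
D_{t,u}=\sum_{k\geq0:\ t-k\equiv u}b_{t,k}(\theta^0)\,z_{t-k}/h_t. \tag{A.2}
\end{equation}
Now $|z_{t-k}|\leq Kh_{t-k}$ and $b_{t,k}(\theta^0)h_{t-k}\leq h_t$. So the term of index $k$ has norm at most $C\min(1,\lambda^kX_t)\leq C(\lambda^kX_t)^{\delta/4}$. This use of a fractional moment follows Francq and Zako\"{\i}an (2004). If $k(t,u)$ is the least $k\geq0$ with $t-k\equiv u$, we obtain
\begin{equation}
\|D_{t,u}\|_{L^4}\leq Ce^{-ck(t,u)}. \tag{A.3}
\end{equation}
Since $k(t,u)+k(t,v)\geq\dist(u,v)$, the bound on $J_{uv}$ follows, and with it $\|J\|\leq C$.

For $a\in\mathbb R^{dS}$, the derivative of (2.3) reads $a_t'z_t=h_ta'D_t-\sum_j\beta^0_{t,j}h_{t-j}a'D_{t-j}$. Thus $|a_t'z_t|/|z_t|\leq C\sum_{j=0}^p|a'D_{t-j}|$. Square, take expectations and sum over a period. By A2, $|a|^2\leq Ca'Ja$.

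For the inverse we use the conjugation of Combes and Thomas (1973); see also Demko et al.\ (1984). Fix $v$ and let $\Lambda$ be block diagonal with blocks $e^{x\dist(u,v)}I_d$. Block $(u,u_1)$ of $\Lambda J\Lambda^{-1}-J$ has norm at most $Ce^{-c\dist(u,u_1)}(e^{x\dist(u,u_1)}-1)$. The row and column sums of these bounds tend to zero as $x\downarrow0$, uniformly in $S$. Hence $\|\Lambda J^{-1}\Lambda^{-1}\|\leq C$ for a small constant $x>0$. Block $(u,v)$ of this matrix gives the claim.

\subsection{Appendix B. Proofs of Theorems 3.1--3.4}

For Theorems 3.1--3.3 it suffices to consider an arbitrary sequence of models in $\mathcal M$, with $N$ large. Lemmas B.1 and B.2 construct an event on which the data behave well around a given season. Lemma B.3 replaces the criterion by one with finite memory. Lemma B.4, the main step, localizes the global minimizer. Lemmas B.5 and B.6 give the linear expansion and its limit law.

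We use an integer $m$ and numbers $\tau\geq1$ and $\varepsilon$, all depending on $N$, such that
\begin{equation}
m/\log N\to\infty,\qquad \varepsilon\geq m^3\tau N^{-1/2},\qquad m^4\varepsilon\to0. \tag{B.1}
\end{equation}
Any fixed power of $N$, $m$, $\tau$ or $1/\varepsilon$ can then be absorbed in a factor $e^{-cm}$. Write $\Delta=\that-\theta^0$, and denote the average over season $u$ by $\av{U_t}{u}=N^{-1}\sum_{k=0}^{N-1}U_{u+kS}$. Split
\[
\zeta_t=\eta_t^2-1=\zeta_t^\flat+\zeta_t^\sharp,\qquad \zeta_t^\flat=\min(\eta_t^2,\tau)-E\min(\eta_t^2,\tau).
\]
Then $E|\zeta_t^\sharp|\leq2\mu$, where $\mu=E(\eta_t^2-\tau)^+$. Define
\begin{gather*}
\bar h_t(\theta)=\sum_{k<m}T_{t,k}(\theta),\qquad x_t(\theta)=\frac{\bar h_t(\theta^0)}{\bar h_t(\theta)},\qquad \ell_t=\eta_t^2(x_t-1)-\log x_t,\\
Q_u=\av{\ell_t}{u},\qquad Q=\sum_{u=1}^SQ_u,\qquad \bar D_t=\nabla\log\bar h_t(\theta^0),\qquad \Gamma_t=\bar D_t\bar D_t'-\nabla^2\log\bar h_t(\theta^0).
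\end{gather*}
The function $Q_u$ depends only on $\theta_u,\dots,\theta_{u-m+1}$ and vanishes when these blocks take their true values. The polynomial $\bar h_t$ has nonnegative coefficients and degree at most $m$. Hence, whenever the coordinates on which it depends are at least $1/(2K)$,
\begin{equation}
|\nabla^j\log\bar h_t(\theta)|_1\leq Cm^j,\qquad j=1,2,3. \tag{B.2}
\end{equation}
Finally, let
\[
\psi(x)=\min(x-1-\log x,1),\qquad g(x)=\log x+\psi(x),\qquad \chi_t=1\{X_t\leq\lambda^{-m/2}\}.
\]
Then $g$ is a Lipschitz function of $\log x$, and $|\chi_tg(x_t(\theta))|\leq Cm$ on $\Theta$ by (A.1).

\subsubsection{Proof of Theorem 3.1}

\stmt{Lemma B.1} \textit{(i) Let $U_t=f_t(y_{t-i}^2,h_{t-i};1\leq i\leq2m)$, where $f_t$ is periodic in $t$ and, on the nonnegative orthant, is bounded by $C$ and $C$-Lipschitz for $|\cdot|_1$. Then $P(|\av{U_t}{u}-EU_u|>\varepsilon)\leq Ce^{-cm}$.}

\textit{(ii) If $U_t$ is $\mathcal F_{t-1}$-measurable and $|U_t|\leq Cm$, then $P(|\av{\zeta_t^\flat U_t}{u}|>\varepsilon)\leq2e^{-cm^4}$.}

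\stmt{Proof} (i) Truncate the series of Theorem 2.1 at $k=m$ in every argument of $f_t$, and call the result $U_t^*$. Since $\min(1,x)\leq x^\delta$, we have $E|U_t-U_t^*|\leq Ce^{-cm}$, and Markov's inequality handles this difference. The variable $U_t^*$ depends only on $\eta_{t-1},\dots,\eta_{t-3m}$. So the $U^*_{u+kS}$ with $k$ in one class modulo $3m$ are i.i.d. Hoeffding's inequality in each class gives the total bound $6m\exp(-cN\varepsilon^2/m)$, which suffices by (B.1).

(ii) Azuma's inequality gives the bound $2\exp\{-cN\varepsilon^2/(\tau m)^2\}$. \hfill$\square$

\medskip
Part (i) applies to the entries of $z_tz_t'/|z_t|^2$. It also applies to those of $\bar D_t\bar D_t'/m^2$. Indeed, $\bar h_t(\theta^0)\geq1/K$ and its first derivatives are affine in the past squares, with coefficients at most $C$ and $Cm$ respectively, and (B.2) holds.

Put $n=\lceil e^{c_0m}\rceil$ and $L=4(n+1)m$, where $c_0>0$ is a small constant. Let $\mathcal G_v$ be the event on which the following four statements hold.

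\begin{itemize}
\item[(a)] For all $u\in B_v(L)$,
\[
\|\av{z_tz_t'/|z_t|^2}{u}-G_u\|\leq d\varepsilon,\qquad \sup_{\theta\in\Theta}|\av{\zeta_t^\flat\chi_tg(x_t(\theta))}{u}|\leq2\varepsilon .
\]
\item[(b)] For all $1\leq k\leq L$, $\sum_{u\in B_v(k)}\av{|\zeta_t^\sharp|}{u}\leq2k\varepsilon/m$.
\item[(c)] We have
\[
\sum_u\lambda^{(\dist(u,v)-L)^+}\av{X_{t+1}^3}{u}\leq\lambda^{-m/2},\qquad \sum_{u\in B_v(L)\setminus B_v(L-4m)}\av{X_{t+1}}{u}\leq\sqrt n .
\]
\item[(d)] All entries of $\av{\bar D_t\bar D_t'}{v}-E\bar D_v\bar D_v'$ and of $\av{\zeta_t^\flat\Gamma_t}{v}$ have modulus at most $m^2\varepsilon$, and $|\av{\zeta^\flat_t}{v}|\leq\varepsilon$.
\end{itemize}

\stmt{Lemma B.2} \textit{If $c_0$ is small enough, then $1-P(\mathcal G_v)\leq C\pi_N$, where $\pi_N=e^{-cm}+m^2\mu/\varepsilon$.}

\stmt{Proof} For the supremum in (a), take a $\lambda^m$-net in each of $\Theta_u,\dots,\Theta_{u-m+1}$. This gives at most $e^{Cm^2}$ points. By (A.1), moving $\theta$ to the net changes $\zeta_t^\flat\chi_tg(x_t)$ by at most $C\tau\lambda^{m/2}\leq\varepsilon$. Lemma B.1 now shows that (a) fails with probability at most $CLe^{-cm}$. It also covers (d), where each matrix has at most $(dm)^2$ entries that are not identically zero.

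For a given $k$, the sum in (b) exceeds $k\varepsilon/m$ with probability at most $6m\mu/\varepsilon$. It suffices to use the powers of two up to $2L$, and there are at most $Cm$ of them.

The first sum in (c) has a moment of order $\delta/3$ at most $CNL$. The second has a moment of order $\delta$ at most $CNm$. So (c) fails with probability at most $CNL\lambda^{\delta m/6}+CNm\,n^{-\delta/2}$. Taking $c_0$ small completes the proof. \hfill$\square$

\stmt{Lemma B.3} \textit{There is an event $\Omega_0$, not depending on $v$, with $P(\Omega_0)\to1$, such that on $\Omega_0\cap\mathcal G_v$ each of the following is at most $Cm/N$:}

\textit{(i) $|\widetilde Q(\theta)-\widetilde Q(\vartheta)-Q(\theta)+Q(\vartheta)|$, for $\theta,\vartheta\in\Theta$ that agree outside $B_v(L-m)$;}

\textit{(ii) $|\partial(\widetilde Q-Q)(\theta)/\partial\theta_v|$, for $\theta\in\Theta$;}

\textit{(iii) the change in any entry of block row $v$ of $\widehat J$, and in $\widehat\kappa$ if $v=1$, when $\widetilde h_t$ is replaced by $\bar h_t$.}

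\stmt{Proof} Let $\widetilde X$ be $X_1$ plus the sum of the initial values. Iterate the recursions of $\widetilde h_t(\theta)$ and $h_t(\theta)$ back to time zero. They differ only in the presample terms, and these are multiplied by products of at least $t-q$ matrices $\bb$. As in (A.1),
\[
|\widetilde h_t(\theta)-h_t(\theta)|+|\nabla\widetilde h_t(\theta)-\nabla h_t(\theta)|_1\leq C\lambda^t\widetilde X .
\]
All these volatilities are at least $1/K$. So replacing $\widetilde h_t(\cdot)$ by $h_t(\cdot)$ changes summand $t$ in (i)--(iii) by at most $C\lambda^t\widetilde X^2X_{t+1}^2$. The variable $R=\widetilde X^2\sum_{t\geq1}\lambda^tX_{t+1}^2$ satisfies $ER^{\delta/4}\leq C$. Take $\Omega_0=\{R\leq m\}$.

Next pass from $h_t(\cdot)$ to $\bar h_t(\cdot)$. In (i) and (ii), also replace $y_t^2$ by $\eta_t^2\bar h_t(\theta^0)$; the summand of the criterion then equals $\ell_t$ up to a term free of $\theta$. By (A.1), each summand changes by at most $C\lambda^mX_{t+1}^3$. We use this bound for seasons in $B_v(L)$. For a season $u\notin B_v(L)$, the contribution to (i)--(iii) is zero after truncation, and at most $C\lambda^{m+\dist(u,v)-L}\av{X_{t+1}^3}{u}$ before it. By (c), the total change is at most $C\lambda^{m/2}$. \hfill$\square$

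\stmt{Lemma B.4} \textit{On $\Omega_0\cap\mathcal G_v$ we have $|\Delta_v|^2\leq Cm^4\varepsilon$.}

\stmt{Proof} Write $B(k)=B_v(k)$.

\emph{Step 1: the noise.} Put $\Psi_u(\theta)=\av{\psi(x_t(\theta))}{u}\geq0$ and $\xi_u=\sup_{\Theta}|\av{\zeta_tg(x_t)}{u}|$. We have $g(x)\leq x-1$, with equality near $x=1$. Hence
\begin{equation}
\ell_t\geq\psi(x_t)+\zeta_tg(x_t),\quad\text{with equality when $x_t$ is near 1}. \tag{B.3}
\end{equation}
In particular $Q_u\geq\Psi_u-\xi_u$. By (c), $\chi_t=1$ at all sample times with season in $B(L)$. So (a) and (b) give
\begin{equation}
\sum_{u\in B(k)}\xi_u\leq Ck\varepsilon,\qquad1\leq k\leq L. \tag{B.4}
\end{equation}

\emph{Step 2: local identification.} Divide (2.3) by $|z_t|$. For $0\leq j\leq p$ we have $\bar h_{t-j}(\theta^0)\leq C|z_t|$ and
\[
h_{t-j}(\theta)-h_{t-j}=\bar h_{t-j}(\theta^0)(x_{t-j}^{-1}-1)+O(\lambda^mX_t).
\]
Also, $(\theta_t-\theta_t^0)'z_t/|z_t|$ is bounded, and $\min\{1,(x^{-1}-1)^2\}\leq C\psi(x)$. Therefore
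\[
\frac{\{(\theta_t-\theta_t^0)'z_t\}^2}{|z_t|^2}\leq C\sum_{j=0}^p\psi(x_{t-j}(\theta))+C\lambda^mX_t .
\]
Average over season $u$ and use (a) and A2. The time shifts affect at most $p$ terms in each average, so
\begin{equation}
|\Delta_u|^2\leq C\sum_{j=0}^p\Psi_{u-j}(\that)+C/N,\qquad u\in B(L). \tag{B.5}
\end{equation}

\emph{Step 3: comparison.} Put $\mathcal E_j=\sum_{u\in B(4jm)}|\Delta_u|^2$. For $0\leq j\leq n$, let $\theta^{(j)}$ equal $\theta^0$ on $B(4jm+2m)$ and $\that$ elsewhere. It lies in $\Theta$ by A3. Let $\mathcal R_j=B(4jm+3m)\setminus B(4jm+m)$. This set has at most $4m$ elements and may be empty. We have $Q_u(\theta^{(j)})=0$ on $B(4jm+m)$, and $Q_u(\theta^{(j)})=Q_u(\that)$ outside $B(4jm+3m)$. Since $\widetilde Q(\that)\leq\widetilde Q(\theta^{(j)})$, Lemma B.3(i) gives
\[
\sum_{u\in B(4jm+3m)}Q_u(\that)\leq\sum_{u\in\mathcal R_j}Q_u(\theta^{(j)})+Cm/N .
\]
Together with (B.3)--(B.5), this yields
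\begin{equation}
\mathcal E_j\leq C\sum_{u\in\mathcal R_j}Q_u(\theta^{(j)})^++C(j+1)m\varepsilon. \tag{B.6}
\end{equation}

We bound the sum in (B.6) in two ways. For $u\in\mathcal R_j$, $Q_u$ involves only blocks in $B(4jm+4m)\setminus B(4jm)$. If $\mathcal E_{j+1}-\mathcal E_j\leq m^{-3}$, then (B.2) gives, for $t\equiv u$,
\[
|\log x_t(\theta^{(j)})|\leq Cm(\mathcal E_{j+1}-\mathcal E_j)^{1/2}\leq Cm^{-1/2}.
\]
Then (B.3) is an equality, and $Q_u(\theta^{(j)})\leq Cm^2(\mathcal E_{j+1}-\mathcal E_j)+\xi_u$. For $j=n$ we use instead the bound $\ell_t\leq CX_{t+1}$, valid on all of $\Theta$, and the second part of (c). So there is a constant $C_1$ such that
\begin{align}
\mathcal E_j&\leq C_1m^3(\mathcal E_{j+1}-\mathcal E_j)+C_1(j+1)m\varepsilon\quad\text{if $j<n$ and }\mathcal E_{j+1}-\mathcal E_j\leq m^{-3}, \tag{B.7}\\
\mathcal E_n&\leq C_1\sqrt n+C_1(n+1)m\varepsilon. \tag{B.8}
\end{align}

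\emph{Step 4: choice of the arc.} Put $\varepsilon_*=2C_1m\varepsilon$. By (B.1), $\varepsilon_*\leq m^{-3}$ and $\varepsilon_*\sqrt n\to\infty$. If $\mathcal E_{j+1}-\mathcal E_j>\varepsilon_*$ for all $j<n$, then (B.8) gives $n\varepsilon_*\leq C_1\sqrt n+(n+1)\varepsilon_*/2$, which is false for large $N$. So there is a first $j<n$ with $\mathcal E_{j+1}-\mathcal E_j\leq\varepsilon_*$. For this $j$ we have $j\varepsilon_*\leq\mathcal E_j$, and (B.7) gives
\[
\mathcal E_j\leq C_1m^3\varepsilon_*+\tfrac12\mathcal E_j+\tfrac12\varepsilon_* .
\]
Hence $|\Delta_v|^2\leq\mathcal E_j\leq Cm^4\varepsilon$. \hfill$\square$

\stmt{Proof of Theorem 3.1} Take $\tau=N^{1/4}$. By A4, $\mu(\log N)^6\to0$. Choose $m\leq(\log N)^2$ with $m/\log N\to\infty$ and $m^6\mu\to0$, and put $\varepsilon=m^{-4}\max\{(m^6\mu)^{1/2},N^{-1/8}\}$. Then (B.1) holds and $\pi_N\to0$. Lemmas B.2--B.4 give the result. \hfill$\square$

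\subsubsection{Proof of Theorem 3.2}

Assume A5 from now on. Define
\[
\bar s=\frac1N\sum_{t=1}^{NS}\zeta_t\bar D_t,\qquad J_N=\frac1N\sum_{t=1}^{NS}D_tD_t',\qquad\bar J_N=\frac1N\sum_{t=1}^{NS}\bar D_t\bar D_t',\qquad \bar J=E\bar J_N .
\]
By (A.1) and (B.2), $|D_t-\bar D_t|_1$ is at most both $Cm\lambda^mX_t$ and $Cm+|D_t|_1$. Its square is thus at most $(Cm\lambda^mX_t)^{\delta/2}(Cm+|D_t|_1)^{2-\delta/2}$. By the Cauchy--Schwarz inequality and (A.3), its $L^2$ norm is at most $Ce^{-cm}$. Since $\bar D_{t,u}=0$ when $k(t,u)\geq m$, (A.3) also gives $\sum_{t=1}^S\|D_{t,u}-\bar D_{t,u}\|_{L^2}\leq Ce^{-cm}$. Consequently, for every $u$,
\begin{equation}
E|s_u|^2\leq C/N,\qquad E|s_u-\bar s_u|+\sum_{v}E|(J_N-\bar J_N)_{uv}|\leq Ce^{-cm}. \tag{B.9}
\end{equation}
For $a\in\mathbb R^{dS}$ put $\|a\|_v=\max_ue^{-\dist(u,v)/m}|a_u|$. Let
\[
\nu_v=m^4\Big(\varepsilon+\max_{u\in B_v(2m^2)}|\Delta_u|\Big).
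\]

\stmt{Lemma B.5} \textit{Suppose also that $m^{16}\varepsilon\leq1$. There is an event $\mathcal H_v$ with $1-P(\mathcal H_v)\leq Cm^2\pi_N$ such that, on $\Omega_0\cap\mathcal H_v$, we have $\nu_v\leq Cm^6\sqrt\varepsilon\leq Cm^{-2}$ and}
\begin{gather}
\|\Delta\|_v\leq C\|s\|_v+Cm/N,\qquad|\Delta_v-(J^{-1}s)_v|\leq C\nu_v\|s\|_v+Cm/N, \tag{B.10}\\
\max_u|\widehat J_{vu}-J_{vu}|\leq C\nu_v,\qquad|\widehat\kappa-\av{\eta_t^4}{1}|\leq C\nu_1(1+\av{\eta_t^4}{1})\ \textit{ if }v=1. \tag{B.11}
\end{gather}

\stmt{Proof} Let $\mathcal H_v$ be the intersection of the events $\mathcal G_u$, $u\in B_v(2m^2)$, with the event
\[
\sum_{u\in B_v(m^2)}|s_u-\bar s_u|+\sum_{u\notin B_v(m^2)}e^{-\dist(u,v)/m}|s_u|\leq1/N .
\]
The probability bound follows from Lemma B.2 and (B.9). The bound on $\nu_v$ follows from Lemma B.4.

Let $u\in B_v(m^2)$. Then $\that_u$ is interior to $\Theta_u$, so $\partial\widetilde Q(\that)/\partial\theta_u=0$. By Lemma B.3(ii), $|\partial Q(\that)/\partial\theta_u|\leq Cm/N$. Direct differentiation gives
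\[
\nabla Q(\theta^0)=-\bar s,\qquad\nabla^2Q(\theta^0)=\bar J_N+\frac1N\sum_{t=1}^{NS}\zeta_t\Gamma_t .
\]
Only the seasons $u,\dots,u+m-1$ contribute to a row in block $u$, each to at most $dm$ entries. By (d), and by (b) with $k=1$,
\begin{equation}
\sum_{u_1}|(\bar J_N-\bar J)_{uu_1}|+\sum_{u_1}|(\nabla^2Q(\theta^0)-\bar J)_{uu_1}|\leq Cm^4\varepsilon. \tag{B.12}
\end{equation}
The function $\partial Q/\partial\theta_u$ involves only the blocks in $B_u(m)$, where $\that$ is within $Cm^{-6}$ of $\theta^0$. On the segment joining these two sets of blocks, (B.2) gives $|\nabla^3\ell_t|_1\leq Cm^3(1+\eta_t^2)$ for the contributing seasons. In each of these seasons the average of $\eta_t^2$ is at most $2$, by (b) and (d). Taylor's formula, (B.9) and (B.12) show that $\Xi=J\Delta-s$ satisfies
\[
|\Xi_u|\leq C\nu_v\max_{u_1\in B_u(m)}|\Delta_{u_1}|+Cm/N,\qquad u\in B_v(m^2).
\]
For the other seasons we use only $|\Xi_u|\leq C+|s_u|$, their weight in $\|\cdot\|_v$ being at most $e^{-m}$. Altogether,
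\[
\|\Xi\|_v\leq C\nu_v\|\Delta\|_v+Cm/N .
\]
By Theorem 2.3, $\|J^{-1}a\|_v\leq C\|a\|_v$ for all $a$ once $m$ is large. Since $\Delta=J^{-1}s+J^{-1}\Xi$ and $\nu_v\leq Cm^{-2}$, (B.10) follows.

For (B.11), Lemma B.3(iii) lets us replace $\widetilde h_t$ by $\bar h_t$. At most $m$ seasons then contribute to block row $v$. By (B.2), replacing $\that$ by $\theta^0$ costs at most $Cm^4\max_{u\in B_v(m)}|\Delta_u|$. Now use (B.12) and (B.9). Similarly, $y_t^2/\bar h_t(\that)=\eta_t^2x_t(\that)h_t/\bar h_t(\theta^0)=\eta_t^2\{1+O(\nu_1)\}$ uniformly over the sample times of season 1. \hfill$\square$

\stmt{Lemma B.6} \textit{For any sequence of models in $\mathcal M$ and any unit vectors $w$, $\sqrt N\,w'J^{-1}s/\sigma(w)$ is asymptotically standard normal.}

\stmt{Proof} We use the values
\begin{equation}
m=\lceil(\log N)^2\rceil,\qquad\tau=N^{1/4},\qquad\varepsilon=N^{-1/8}. \tag{B.13}
\end{equation}
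Put $a=J^{-1}w$ and $f_t=a'D_t$. By Theorem 2.3, $|a|\leq C$ and $c\leq\sigma(w)\leq C$. The variable $\sqrt N\,a's$ is the sum of the martingale differences $\zeta_tf_t/\sqrt N$, whose conditional variances add up to $(\kappa-1)a'J_Na$. By symmetry of $J_N-J$, Lemma B.1(i) and (B.9),
\[
E|a'(J_N-J)a|\leq|a|^2\max_u\sum_vE|(J_N-J)_{uv}|\leq Cm^4\varepsilon\to0 .
\]
By (A.3) and Young's convolution inequality, $\sum_{t=1}^S\|f_t\|_{L^4}^2\leq C$, and hence $\sum_{t=1}^SEf_t^4\leq C$. So for $x>0$,
\[
\sum_{t=1}^SE\big[\zeta_t^2f_t^21\{|\zeta_tf_t|>x\sqrt N\}\big]\leq CE\big[\zeta_1^21\{|\zeta_1|>N^{1/4}\}\big]+\frac{C}{x^2\sqrt N}\to0 .
\]
This is the Lindeberg condition, and the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). \hfill$\square$

\stmt{Proof of Theorem 3.2} Use (B.13). Then $\mu\leq\kappa N^{-1/4}$, so $m^3\pi_N\to0$. By (B.9), $E\|s\|_v\leq Cm/\sqrt N$. Since $\nu_v\leq Cm^6N^{-1/16}$, (B.10) gives (3.2). Lemma B.6 then gives (3.1).

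For the studentized statement, take $|w|=1$ and $a=J^{-1}w$, and let constants depend on $k$. We have $(J_{VV})^{-1}w_V-a_V=(J_{VV})^{-1}J_{VV^c}a_{V^c}$. By Theorem 2.3, the eigenvalues of $J_{VV}$ are at least $c$ and $|a_{V^c}|\leq Ce^{-c(\log N)^2}$. The set $V$ has at most $Cm$ elements. Applying (B.11) to each of them and to season 1, we get
\begin{equation}
\Big|\frac{\widehat\sigma^2(w)}{\sigma^2(w)}-1\Big|\leq C\Big(m\max_{v\in V\cup\{1\}}\nu_v+|\av{\eta_t^4}{1}-\kappa|+e^{-c(\log N)^2}\Big) \tag{B.14}
\end{equation}
on $\Omega_0\cap\bigcap_{v\in V\cup\{1\}}\mathcal H_v$. The probability of this event tends to one, and the right side tends to zero in probability. \hfill$\square$

\subsubsection{Proof of Theorem 3.3}

Take $m=\tau=\lceil(\log NS)^2\rceil$ and $\varepsilon=m^4N^{-1/2}$. By A6, $m\leq CN^{1/50}$ and $\mu\leq Ce^{-cm}$. So (B.1) holds, $m^{16}\varepsilon\to0$ and $Sm^2\pi_N\to0$. We may therefore work on $\Omega_0\cap\bigcap_v\mathcal H_v$. There $\|\bar J_N-J\|\leq Cm^4\varepsilon$, by (B.9) and (B.12).

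Let $s^\flat=N^{-1}\sum_t\zeta_t^\flat\bar D_t$. Since $E|s_u-s_u^\flat|\leq Ce^{-cm}$, we have $\max_u|s_u-s_u^\flat|=o_P(1/N)$. The variable $Z_i=\sqrt N\,e_i'J^{-1}s^\flat/\sigma(e_i)$ is a sum of martingale differences. They are bounded by $b=Cm^2N^{-1/2}$, because $|J^{-1}e_i|_1\leq C$. Since $\operatorname{Var}\zeta_t^\flat\leq\kappa-1$, on our event their conditional variances add up to at most $\varsigma^2=1+Cm^4\varepsilon$.

By Freedman's (1975) inequality, the probability that this variance bound holds and $|Z_i|\geq x$ is at most $2\exp\{-x^2/(2\varsigma^2+2bx)\}$. Put $x_N=\sqrt{2\log(2dS/\gamma)}=O(m^{1/4})$. At $x=x_N-m^{-1/2}$ the bound equals $(1+o(1))\gamma/(dS)$. Thus
\begin{equation}
P\big(\max_i|Z_i|>x_N-m^{-1/2}\big)\leq\gamma+o(1). \tag{B.15}
\end{equation}
As $\gamma$ is arbitrary and $J$ has bounded absolute row sums, $\max_u|s_u|=O_P(\sqrt{\log(2S)/N})$. The first claim of (i) follows from (B.10). It implies $\max_v\nu_v=O_P(m^8N^{-1/2})$. Using (B.10) again, the remainder is $O_P(m^{33/4}/N)$, which proves the second claim.

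By (i), $\sqrt N\,e_i'\Delta/\sigma(e_i)=Z_i+o_P(m^{-1/2})$ uniformly in $i$. By (B.14), $\max_i|\widehat\sigma(e_i)/\sigma(e_i)-1|=O_P(1/m)$. Since $x_N/m=o(m^{-1/2})$, (B.15) gives (ii).

Finally, if $|w|=1$ then $|w|_1\leq\sqrt{dS}$. So (i) gives $\sqrt N\,w'(\Delta-J^{-1}s)=O_P(\sqrt{S/N}(\log NS)^{17})$, and (iii) follows from Lemma B.6. \hfill$\square$

\subsubsection{Proof of Theorem 3.4}

Let $\epsilon=c_1\min\{1,\sqrt{(\log S)/N}\}$, with $c_1$ a small constant. Put $\theta^{[0]}=\theta^0$, and for $1\leq v\leq S$ obtain $\theta^{[v]}$ from $\theta^0$ by adding $\epsilon$ to $\omega_v^0$. The series of Theorem 2.1 defines the corresponding solution. Built from the same innovations, its volatility lies between $h_t$ and $(1+K\epsilon)h_t$. Hence each $G_u$ changes by at most $C\epsilon$, and A1--A3 hold with $2K$.

Let $P_v$ be the law of $((\eta_t)_{t\leq0},y_1,\dots,y_{NS})$ under $\theta^{[v]}$. Given the past, $y_t$ is centred Gaussian. Its variance $H_t^{[v]}$ is obtained by running the recursion with $\theta^{[v]}$ on the observations, from presample values determined by $(\eta_t)_{t\leq0}$. Evaluate $H_t^{[v]}$ and $H_t^{[0]}$ at the same data. By induction and by A3, respectively,
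\[
H_t^{[0]}\leq H_t^{[v]}\leq(1+K\epsilon)H_t^{[0]},\qquad H_t^{[v]}-H_t^{[0]}\leq C\epsilon(\rho^{k(t,v)}+\rho^tX_1),
\]
where $X_1$ is computed under $\theta^0$. Since $x-1-\log x\leq(x-1)^2/2$ for $x\geq1$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(P_v,P_0)\leq C\epsilon^2\sum_{t=1}^{NS}\big\{\rho^{2k(t,v)}+E\min(1,\rho^tX_1)^2\big\}\leq CN\epsilon^2\leq\frac{\log S}{16}.
\]
We now use Theorem 2.5 of Tsybakov (2009). It concerns $S+1\geq3$ parameters at mutual distance at least $\epsilon$, with $S^{-1}\sum_{v=1}^S\mathrm{KL}(P_v,P_0)\leq a\log S$ and $0<a<1/8$. It states that any estimator errs by at least $\epsilon/2$, under one of these parameters, with probability at least
\[
\frac{\sqrt S}{1+\sqrt S}\Big(1-2a-\sqrt{\frac{2a}{\log S}}\Big).
\]
For $a=1/16$ and $S\geq2$ this exceeds $1/4$. \hfill$\square$

\end{document}
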